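# Orlicz–Sobolev IPM with Cycles: A Near-Optimal Musielak Formula on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Sobolev IPM (GSI), whose critic lies in the unit ball of an Orlicz–Sobolev space on a graph. The known fast formulas for it see only a shortest-path tree, and their error is unbounded once the graph has cycles. We prove that for every graph, every $N$-function and every set of $k$ support points, GSI is within a factor $O(\log^2 k)$ of a Musielak norm of mass differences $\mu(S)-\nu(S)$. This norm is computed by a univariate optimization. The factor does not depend on the size of the graph, its edge lengths or the $N$-function. The exponent $2$ is optimal: every formula of this type can lose $\Omega((\log k/\log\log k)^2)$, although $O(\log k)$ suffices under a power growth condition. The upper bound allows a different convex cost on every edge. It therefore extends the tree approximations known for shortest paths, congestion and $\ell_p$ flows to all undirected convex-cost flows. It also gives vertex sparsifiers of quality $O(\log^2 k)$ for such flows, and distance estimates in time nearly linear in the supports of the two measures.

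## 1 Introduction

An integral probability metric (IPM) compares two measures through the critic function that separates them best. For measures on a graph, Sobolev constraints on the critic lead to a family of fast distances [2, 3, 4, 5]. Le, Nguyen, Hino and Fukumizu [1] replaced the $L^p$ constraint by an Orlicz constraint and called the result the generalized Sobolev IPM (GSI). They proposed a surrogate for it: a Musielak norm of the differences $\mu(\gamma_e)-\nu(\gamma_e)$, where $\gamma_e$ ranges over the branches of a shortest-path tree. They left the efficient treatment of the original GSI open.

Cycles are the main obstacle. On a tree, the flow that moves $\mu$ to $\nu$ is unique, so it can be written down. On a general graph the flow splits between routes, and with an Orlicz cost the best split depends on how much mass is moved. It is then unclear whether any formula in fixed mass differences can track GSI.

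For $L^p$ costs, random trees preserve the geometry of an $n$-vertex graph up to $O(\log n)$. This is due to Fakcharoenphol, Rao and Talwar [6] for $p=1$, to Räcke [8] for $p=\infty$, and to Englert and Räcke [9] for general $p$. We settle the question for arbitrary convex costs, up to $\log\log$ factors.

**Contribution.** Our results are as follows.

- On every graph, with any convex edge costs, the IPM on $k$ terminals is $O(\log^2k)$-equivalent to a Musielak norm of mass differences. This includes the original GSI. A single random family of $O(\log k)$ trees suffices for each query.
- Every Musielak norm of mass differences can lose $\Omega((\log k/\log\log k)^2)$, even if it uses all $2^k$ sets. For these formulas, Orlicz geometry is thus strictly harder than any fixed $L^p$ geometry.
- Every network with convex costs can be replaced by a network on its terminals alone, with loss $O(\log^2k)$. This also holds for multicommodity demands.

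**Organization.** Notation is fixed in §2. The equivalence theorem, its computation and related work are in §3. The lower bound and the reduction to terminals are in §4, and §5 concludes. Appendix A gives the construction and auxiliary results. Appendix B contains the proofs.

## 2 Backgrounds and Notations

**Convex functions.** A *Young function* is a convex, lower semicontinuous $\Psi:[0,\infty)\to[0,\infty]$ with $\Psi(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. Its complement $\Phi(x)=\sup_{y\ge0}(xy-\Psi(y))$ is again a Young function. An *$N$-function* is a finite, strictly increasing Young function for which $\Psi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. We write $p'=p/(p-1)$ and $H_k=\sum_{i\le k}1/i$.

**Generalized Sobolev IPM.** Let $\mathbb G$ be a finite connected metric graph with vertex set $V$, edge lengths $w_e$ and root $z_0\in V$. Let $\Phi,\Psi$ be complementary $N$-functions, and let $\|\cdot\|_{L_\Psi}$ be the Luxemburg norm for the length measure. Following [1],
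$$
\mathcal{GS}_\Phi(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ f(z_0)=0,\ \|f\|_{L_\Psi}+\|f'\|_{L_\Psi}\le1\Big\},
$$
where $f$ is continuous on $\mathbb G$ and absolutely continuous on each edge.

**Networks.** A *network* $G$ is a finite connected multigraph $(V,E)$ with $m$ edges and a Young function $\Psi_e$ on each edge. Let $\Phi_e$ be its complement, and put
$$
\mathcal Y=\Big\{y\in\mathbb R_+^E:\sum_e\Psi_e(y_e)\le1\Big\},\qquad
\mathcal X=\Big\{x\in\mathbb R_+^E:\sum_e\Phi_e(x_e)\le1\Big\}.
$$
Fix a set $K\subseteq V$ of $k\ge2$ *terminals*. A *demand* is a vector $b$ supported on $K$ with sum zero, such as $\mu-\nu$. With $|\nabla f|_{uv}=|f(u)-f(v)|$, the IPM of the network is
$$
\|b\|_G=\max\{\langle f,b\rangle:\ |\nabla f|\in\mathcal Y\}.
$$
We write $b(S)=\sum_{v\in S}b_v$, $\partial S$ for the edges leaving $S$, and $\operatorname{dist}_y$ for shortest-path distance with edge lengths $y$.

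**Flows.** By the Hahn–Banach theorem, $\|b\|_G$ is the least value of $\max_{y\in\mathcal Y}\langle|g|,y\rangle$ over flows $g$ with divergence $b$. Moreover, for $x\ge0$,
$$
\max_{y\in\mathcal Y}\langle x,y\rangle\le1\ \Longrightarrow\ x\in\mathcal X. \tag{1}
$$
Indeed, if $s=\sum_e\Psi_e(y_e)$ is finite, then $y/\max(1,s)\in\mathcal Y$, so $\langle x,y\rangle-s\le1$.

Special cases of $\|\cdot\|_G$ are the $1$-Wasserstein distance, congestion and $\ell_p$ flow cost. The choice $\Psi_e(y)=u_e(y-\ell_e)_+$ gives the minimum of congestion plus cost, for capacities $u_e$ and lengths $\ell_e$.

## 3 Generalized Sobolev IPM and the Slicing Approach

**Definition 3.1 (Musielak cut norm).** Given convex lower semicontinuous functions $\Theta_S:[0,\infty)\to[0,\infty]$ with $\Theta_S(0)=0$, the associated *Musielak cut norm* is
$$
N(b)=\inf_{\tau>0}\ \tau\Big\{1+\sum_{S\subseteq K}\Theta_S\big(|b(S)|/\tau\big)\Big\}.
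$$

The formulas of [1, 2, 3, 4] have this form. So do sums of tree-Wasserstein distances and cut-based congestion approximators.

**Remark 3.2.** The formula in [1] is derived by treating every function in $L_\Psi$ as the derivative of a critic. This is valid on a tree, but on a cycle the resulting critic can jump. Join two vertices by $n$ edges with distinct lengths in $[1/n,2/n]$, and let $\Psi(t)=t^2$. For the two Dirac masses, GSI is at most $\sqrt2/n$, whereas the formula gives at least $(2n)^{-1/2}$. The ratio is unbounded even though $k=2$ and the total length is at most $2$.

**Slices.** Put $J=\lceil2\log_2k\rceil$. A *slice* $\sigma$ consists of $J$ rooted trees on $K$. We identify a tree edge with the set $R$ of terminals below it. Each edge carries two numbers $h_R,c_R\ge0$. Define
$$
F_\sigma(b,\tau)=\sum_Rh_R\big(|b(R)|-\tau c_R\big)_+,\qquad N_\sigma(b)=\inf_{\tau>0}\{\tau+F_\sigma(b,\tau)\}.
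$$
For $\sigma$ uniform in a finite list of slices, define
$$
N(b)=\inf_{\tau>0}\{\tau+\mathbb E_\sigma F_\sigma(b,\tau)\}. \tag{2}
$$
Both are Musielak cut norms.

**Theorem 3.3 (Equivalence).** *There is an absolute constant $C$ with the following property. For every network and every set of $k$ terminals, there are $m^2$ slices and a number $\Gamma\le C\log^2k$ such that:*

1. *For all demands $b$,*
$$\|b\|_G\le N(b)\le\Gamma\|b\|_G.$$
2. *For each demand $b$, a random slice satisfies $\frac18\|b\|_G\le N_\sigma(b)\le5\Gamma\|b\|_G$ with probability at least $3/4$.*
3. *If $p,q>1$ and all the functions $\Phi_e(t)/t^p$ and $\Psi_e(t)/t^q$ are nondecreasing, one can take $\Gamma\le Cp'q'\log k$.*

Part 3 covers, for example, sums of powers whose exponents vary from edge to edge within a compact subset of $(1,\infty)$.

**Theorem 3.4 (Original GSI).** *For every metric graph, every $N$-function and every set $K$ of $k$ vertices, there is a norm $N$ of the form (2) such that*
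$$
\mathcal{GS}_\Phi(\mu,\nu)\le2N(\mu-\nu)\le6C\log^2k\cdot\mathcal{GS}_\Phi(\mu,\nu)
$$
*for all probability measures $\mu,\nu$ on $K$.*

**Discussions.** By a minimax argument, it suffices to build one slice that is good against a given random critic. For each $j\le J$, give an edge the mean of the largest $2^{-j}$ fraction of its gradient values as its length. Approximate this metric by a random tree $T_j$. Truncating the increments of the critic along $T_j$ splits it as $B_j+A_j$. The increments of $B_j$ are always bounded, and those of $A_j$ are small in expectation.

The difference $B_j-B_{j-1}=A_{j-1}-A_j$ has both properties. Its increments are controlled by the maximum of two ultrametrics, which is again an ultrametric. It can therefore be expanded along a tree with only a constant further loss. One logarithm comes from the random trees, and the other from the number of levels.

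**Computation.** The slices are found in expected polynomial time, counting real arithmetic and elementary functions at unit cost. The construction needs the inverses of $\Phi_e$ and $\Psi_e$. It also solves $\binom k2$ convex programs, which give optimal critics for the pairs of Dirac masses. After this, neither the graph nor $\Phi$ is used again. By linear programming duality,
$$
N_\sigma(b)=\max\Big\{\sum_Ru_R|b(R)|:\ 0\le u_R\le h_R,\ \sum_Rc_Ru_R\le1\Big\}. \tag{3}
$$
This is a fractional knapsack problem, solved by one sort.

**Proposition 3.5 (Sparse measures).** *A slice can be stored in space $O(k\log^2k)$ so that, for any $b$ with $s$ nonzero entries, $N_\sigma(b)$ is found within a factor $3$ in time $O(s\log^3k)$.*

Taking the median over $O(\log(1/\delta))$ independent slices lowers the failure probability to $\delta$. The proofs for this section are in §B.1–§B.3.

**Related work.** General convex-cost flows can be computed in almost linear time under regularity assumptions [17], and minimum-cost flows in nearly linear time [18]. These algorithms read the whole graph for each demand. Our subject is a fixed formula that serves all demands.

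- **Relation with tree embeddings.** Besides [6, 8, 9], the closest results are the tree approximation of $1$-Wasserstein [7], the algorithmic version of [9] in [10], and Sherman's approximators for congestion and transshipment [16]. A single electrical routing was recently shown to achieve $O(\log n)$ for any one $\ell_p$ norm [11]. All of these concern $\ell_p$ costs. Objois and Vladu [12] compute the best linear routing for a given monotone norm, which does not bound its quality. We know of no earlier polylogarithmic formula for arbitrary convex costs.
- **Relation with hop-constrained routing.** Ghaffari, Haeupler and Zuzic [13] treat capacities and lengths together for one prescribed hop bound. They obtain hop stretch $O(\log^7n)$ and polylogarithmic congestion, assuming polynomially bounded capacities. Theorem 3.3 approximates the cost and does not give an oblivious routing. It handles all length scales together and has no restriction on the numerical data.
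- **Relation with vertex sparsifiers.** For congestion, sparsifiers on the terminals were introduced by Moitra [14]. Englert et al. [15] obtained mixtures of trees of quality $O(\log k)$. Theorem 4.2 below is a counterpart for convex costs.
- **Borrowed tools.** Lemma A.1 is the terminal form [15, 20] of the embedding in [6], which uses the partitions of [21]. Multiplicative weights over trees follows [8]. The identity $B_j-B_{j-1}=A_{j-1}-A_j$ is the device behind the equivalence of the $K$- and $J$-methods of real interpolation [19, Chapter 3].

## 4 Theoretical Properties of the Musielak Formula

The second logarithm cannot be removed by a better choice of sets or convex functions.

**Theorem 4.1 (Lower bound).** *There is $c>0$ such that, for infinitely many $k$, some network with $k$ terminals has the following property. If a Musielak cut norm satisfies $N(b)\le\|b\|_G\le\Gamma N(b)$ for all demands, then*
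$$
\Gamma\ge c\Big(\frac{\log k}{\log\log k}\Big)^2.
$$
*The same holds for $\mathcal{GS}_\Phi$ on a metric graph, with one $N$-function depending on $k$.*

For quadratic energies, nonterminal vertices can be eliminated exactly by a Schur complement. An approximate elimination exists for every convex energy.

**Theorem 4.2 (Reduction to terminals).** *With $N$ and $\Gamma$ as in Theorem 3.3, there is a network $G_K$ with vertex set $K$ such that, for all demands,*
$$
\|b\|_G\le\|b\|_{G_K}\le N(b)\le\Gamma\|b\|_G. \tag{4}
$$

The same objects work when the transport plan is prescribed. Given amounts $D_{st}\ge0$ to be sent between pairs of terminals, put
$$
\|D\|_G=\max_{y\in\mathcal Y}\sum_{\{s,t\}}D_{st}\operatorname{dist}_y(s,t).
$$
By the minimax theorem, this is the least value of $\max_{y\in\mathcal Y}\langle x,y\rangle$ over the edge loads $x$ of multicommodity routings of $D$. Define $N(D)$ by replacing $|b(R)|$ in (2) with the total demand $D(R)$ separated by $R$.

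**Proposition 4.3 (Multicommodity demands).** *The inequalities (4) hold with $D$ in place of $b$.*

Theorem 4.1 is proved in §B.4, and the other two results in §B.1.

## 5 Conclusion

A univariate Musielak formula can represent GSI on every graph, and its optimal worst-case loss is $(\log k)^{2+o(1)}$. A factor $(\log\log k)^2$ remains between our bounds. The lower bound concerns cut norms, so sparsifiers of better quality may exist. Our preprocessing is polynomial but not nearly linear, and we have neither optimized the constants nor run experiments.

## Appendix A. Further Theoretical Results

### A.1 Auxiliary Results

Number the terminals $1,\dots,k$. A *hierarchy* is a pseudo-ultrametric $\rho$ on $V$, with values in $\{0\}\cup2^{\mathbb Z}$, that is positive on distinct terminals. The maximum of two hierarchies is a hierarchy.

**Lemma A.1.** *Let $d$ be a pseudometric on $V$ that is positive on distinct terminals. One can sample in polynomial time a hierarchy $\rho$ such that $\rho\ge d$ on $K\times K$ and $\mathbb E\rho(u,v)\le8H_k\,d(u,v)$ for all $u,v\in V$.*

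**Lemma A.2.** *A hierarchy $\rho$ determines a tree on $K$, rooted at $1$, and a set $S_a\subseteq V$ for each tree edge $a$. The set $S_a\cap K$ consists of the terminals below $a$. If $r_a$ is the $\rho$-distance between the ends of $a$, then*
$$
\sum_{a:\ S_a\text{ separates }u,v}r_a\le4\rho(u,v)\qquad(u,v\in V). \tag{5}
$$

### A.2 Construction of One Slice

Let $\Delta_{st}=\|\delta_s-\delta_t\|_G=\max_{y\in\mathcal Y}\operatorname{dist}_y(s,t)$, which is positive and finite for $s\ne t$. Choose a maximizer for each terminal pair, and let $y^\circ$ be their coordinatewise maximum. Then
$$
\operatorname{dist}_{y^\circ}(s,t)\ge\Delta_{st},\qquad\sum_e\Psi_e(y_e^\circ)\le k^2/2.
$$
Call finitely supported random vectors $X,Y\in\mathbb R_+^E$ *admissible* if
$$
\sum_e\mathbb E\Phi_e(X_e)\le2,\qquad\sum_e\mathbb E\Psi_e(Y_e)\le2,\qquad\mathbb P(Y=y^\circ)\ge2^{-J}.
$$
We build a slice from such a pair, using only the laws of the individual coordinates.

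**Levels.** Let $Y_e^*$ be the decreasing rearrangement of $Y_e$ on $(0,1)$, and let $Y_e^{**}(t)=t^{-1}\int_0^tY_e^*$. For $0\le j\le J$, put $t_j=2^{-j}$ and $\bar Y_e^j=Y_e^{**}(t_j)$. Define $\bar X_e^j$ in the same way. Both are nondecreasing in $j$, and
$$
\bar Y_e^j=\ell_e^j+\frac{\mathbb E(Y_e-\ell_e^j)_+}{t_j},\qquad
\bar X_e^j=\kappa_e^j+\frac{\mathbb E(X_e-\kappa_e^j)_+}{t_j}. \tag{6}
$$
Here $\ell_e^j=Y_e^*(t_j)$ and $\kappa_e^j=X_e^*(t_j)$ for $j\ge1$, and $\ell_e^0=\kappa_e^0=0$.

**Auxiliary trees.** Let $d_j=\operatorname{dist}_{\bar Y^j}$. Admissibility gives $\bar Y^0\ge2^{-J}y^\circ$ and $\bar Y^J\ge y^\circ$. So each $d_j$ is positive on distinct terminals, and $d_J\ge\Delta$ on $K$.

Sample $\rho_j$ from $d_j$ by Lemma A.1, and let $T_j$ be its tree from Lemma A.2. For an edge $a$ of $T_j$, choose a $d_j$-shortest path $P_a$ in $G$ between its ends. Put
$$
\lambda_a=\sum_{e\in P_a}\ell_e^j,\qquad\xi_a(y)=\sum_{e\in P_a}(y_e-\ell_e^j)_+.
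$$
By (6) and the inequality $d_j\le\rho_j$ on terminals,
$$
\lambda_a+\mathbb E\xi_a(Y)/t_j\le r_a. \tag{7}
$$

**Trees of the slice.** For $1\le j\le J$, let $\hat T_j$ be the tree of the hierarchy $\hat\rho_j=\max(\rho_{j-1},\rho_j)$. Denote its edges by their sets $R\subseteq V$ from Lemma A.2, and their lengths by $r_R$. Edges of different trees are regarded as distinct. For $R\in\hat T_j$, put
$$
h_R=8r_R,\qquad C_R=\sum_{e\in\partial R}\kappa_e^j.
$$
The number $c_R$ will be $C_R/\alpha$, with $\alpha$ fixed in §B.1.

Write $a\prec R$ if $a$ lies on the path between the two ends of $R$ in $T_{j-1}$ or in $T_j$. For a vector $\delta$ of lengths on terminal pairs, and for $x,y\in\mathbb R_+^E$, define
$$
\eta_R(\delta)=\sum_{a\prec R}(\delta_a-\lambda_a)_+,\qquad\mathcal E_\sigma(\delta)=\sum_RC_R\,\eta_R(\delta),
$$
$$
U_\sigma(x)=\sum_{j=1}^J\sum_{R\in\hat T_j}h_R\sum_{e\in\partial R}(x_e-\kappa_e^j)_+,\qquad W_\sigma(y)=\sum_RC_R\sum_{a\prec R}\xi_a(y).
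$$
Each is a sum of nonnegative nondecreasing functions of single coordinates. Subadditivity of $(\cdot)_+$ gives
$$
\mathcal E_\sigma(\operatorname{dist}_y)\le W_\sigma(y),\qquad\sum_Rh_R\Big(\sum_{e\in\partial R}x_e-C_R\Big)_+\le U_\sigma(x). \tag{8}
$$

**Lemma A.3 (Decomposition).** *If $f:K\to\mathbb R$ satisfies $|f(s)-f(t)|\le\delta_{st}\le\Delta_{st}$ for all pairs, then on $K$*
$$
f=f(1)+\sum_Ru_R\mathbf 1_R,\qquad|u_R|\le\min\{h_R,\eta_R(\delta)\}.
$$

**Lemma A.4 (Cost).** *The expectation of $U_\sigma(X)+W_\sigma(Y)$, over $(X,Y)$ and the independently sampled hierarchies, is at most $\alpha_0=3072H_kJ$. Under the growth condition of Theorem 3.3(3), the factor $J$ in $\alpha_0$ may be replaced by $2p'q'$.*

The four lemmas are proved in §B.5–§B.8.

## Appendix B. Proofs

### B.1 Proof for Theorem 3.3, Theorem 4.2 and Proposition 4.3

**Choosing the slices.** Put $\alpha=20\alpha_0$ and $\Gamma=2\alpha$. We find $m^2$ slices such that
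$$
\mathbb E_\sigma U_\sigma(x)\le\alpha\quad(x\in\mathcal X),\qquad\mathbb E_\sigma W_\sigma(y)\le\alpha\quad(y\in\mathcal Y). \tag{9}
$$

Let $\mathcal I=\{i\in\{1,\dots,m\}^E:\sum_ei_e\le2m\}$, so that $|\mathcal I|\le4^m$. Put $y(i)_e=\max\{y:\Psi_e(y)\le i_e/m\}$, and define $x(i)$ from $\Phi_e$ in the same way. Every $y\in\mathcal Y$ lies below some $y(i)$: take $i_e=\max(1,\lceil m\Psi_e(y_e)\rceil)$. The same holds for $\mathcal X$. It therefore suffices to bound the average over $\sigma$ of
$$
\pi_\sigma(i)=U_\sigma(x(i))+W_\sigma(y(i))
$$
for every $i\in\mathcal I$.

Given a probability law $P$ on $\mathcal I$, define $(X,Y)$ as follows.

- With probability $1/2$, it is $(x(i),y(i))$ with $i\sim P$.
- With probability $1/4$, it is $(x(i),y(i))$, where $i$ equals $m$ at a uniformly random edge and $1$ elsewhere.
- With probability $2^{-J}\le k^{-2}$, it is $(0,y^\circ)$.
- Otherwise it is $(0,0)$.

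This pair is admissible. By Lemma A.4 and Markov's inequality, at most two trials in expectation produce a slice with $\mathbb E_{X,Y}[U_\sigma(X)+W_\sigma(Y)]\le2\alpha_0$. The first two cases, with the coordinatewise form of $\pi_\sigma$, give
$$
\mathbb E_{i\sim P}\,\pi_\sigma(i)\le4\alpha_0,\qquad\max_i\pi_\sigma(i)\le8m\alpha_0.
$$

Start with weight $1$ on every $i$. In each of $m^2$ rounds, let $P$ be proportional to the weights and choose a slice as above. Then multiply the weight of $i$ by $\exp(\pi_\sigma(i)/(8m\alpha_0))$. Since $e^u\le1+2u$ on $[0,1]$, the total weight grows by a factor at most $1+1/m$ per round. Hence for every $i$,
$$
\sum_\sigma\frac{\pi_\sigma(i)}{8m\alpha_0}\le m\ln4+m\le\tfrac52m.
$$
This proves (9). The weights are products over edges, restricted to $\sum_ei_e\le2m$. So the coordinate laws of $P$ are computed by dynamic programming, and the procedure takes expected polynomial time.

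**The terminal network.** The function $\alpha^{-1}\mathbb E_\sigma\mathcal E_\sigma(\delta)$ is a sum of convex functions of the individual coordinates $\delta_{st}$. Give the pair $\{s,t\}$ its summand on $[0,\Delta_{st}]$, and the value $\infty$ beyond. This defines $G_K$. Its feasible set is
$$
\mathcal Y_K=\{\delta:\ 0\le\delta\le\Delta,\ \mathbb E_\sigma\mathcal E_\sigma(\delta)\le\alpha\}.
$$

**First inequality in (4).** If $y\in\mathcal Y$, then (8) and (9) show that the restriction of $\operatorname{dist}_y$ to $K$ lies in $\mathcal Y_K$. Thus every feasible critic of $G$ restricts to a feasible critic of $G_K$.

**Second inequality.** Let $f$ be an optimal critic for $\|b\|_{G_K}$, and put $\delta=|\nabla f|\in\mathcal Y_K$. Use Lemma A.3 and the bound $|b(R)|\le\tau c_R+(|b(R)|-\tau c_R)_+$. For every $\sigma$ and $\tau$,
$$
\|b\|_{G_K}=\sum_Ru_Rb(R)\le\frac\tau\alpha\mathcal E_\sigma(\delta)+F_\sigma(b,\tau). \tag{10}
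$$
Averaging over $\sigma$ gives $\|b\|_{G_K}\le N(b)$. Also, $\mathcal E_\sigma(\delta)\le8\alpha$ with probability at least $7/8$, and then (10) gives $\|b\|_G\le8N_\sigma(b)$.

**Third inequality.** Suppose $\|b\|_G=1$. By (1), $b$ is the divergence of a flow $g$ with $x=|g|\in\mathcal X$. Since $|b(R)|\le\sum_{e\in\partial R}x_e$, (8) gives $F_\sigma(b,\alpha)\le U_\sigma(x)$. By (9), $N(b)\le2\alpha$, and $N_\sigma(b)\le9\alpha$ with probability at least $7/8$. This proves both theorems.

**Multicommodity demands.** The first inequality holds because the restriction of $\operatorname{dist}_y$ is a pseudometric in $\mathcal Y_K$. For the second, take $\delta\in\mathcal Y_K$ and apply Lemma A.3 to $f=\operatorname{dist}_\delta(s,\cdot)$. This gives
$$
\operatorname{dist}_\delta(s,t)\le\sum_{R\text{ separating }s,t}\min\{h_R,\eta_R(\delta)\}.
$$
Multiply by $D_{st}$, sum over pairs, and continue as in (10). For the third, let $x$ be the load of an optimal routing, and use (1) together with $D(R)\le\sum_{e\in\partial R}x_e$. ∎

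### B.2 Proof for Theorem 3.4

Define a network $G$ on $V$ as follows. Keep only the edges with $w_e\le1$, and give them the functions $w_e\Psi(y/w_e)$. Join each $v\ne z_0$ to $z_0$ by a new edge with function $m_v\Psi(y)$, where $m_v=\frac12\sum_{e\ni v}\min(w_e,1)$. By Theorem 3.3, it suffices to show
$$
\tfrac13\|\mu-\nu\|_G\le\mathcal{GS}_\Phi(\mu,\nu)\le2\|\mu-\nu\|_G.
$$

Let $f$ be feasible for GSI. By convexity, $\int\Psi(|f|)+\int\Psi(|f'|)\le1$. At an end $v$ of an edge $e$, take the segment $I$ of length $\min(w_e,1)/2$. Then $|f(v)|$ is at most the mean of $|f|+|f'|$ over $I$. Jensen's inequality gives
$$
|I|\,\Psi(|f(v)|/2)\le\tfrac12\int_I\big(\Psi(|f|)+\Psi(|f'|)\big).
$$
These segments do not overlap, so $f/2$ has energy at most $1/2$ on the new edges. By Jensen's inequality again, it has energy at most $1/2$ on the kept edges. Thus $f/2$ is feasible for $G$.

Conversely, let $f$ be feasible for $G$, with $f(z_0)=0$. Extend it linearly on edges of length at most $1$. On longer edges, let it fall linearly to zero within distance $1/2$ of each end, and vanish in between. Then $\int\Psi(|f|)\le\sum_vm_v\Psi(|f(v)|)\le1$. Also, $\int\Psi(|f'|/2)$ is at most the network energy of $f$, hence at most $1$. So $\|f\|_{L_\Psi}+\|f'\|_{L_\Psi}\le3$. ∎

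### B.3 Proof for Proposition 3.5

For each vertex of each tree, store the edges on its root path in a persistent balanced search tree keyed by $c_R$. Keep subtree sums of $h_R$ and $h_Rc_R$. Subtracting two root paths then evaluates $\sum h_R(u-\tau c_R)_+$ over any vertical path, for any $u\ge0$ and $\tau>0$, in time $O(\log k)$. Also store jump pointers for lowest common ancestors and for path maxima of $\min(h_R,1/c_R)$. The space is $O(k\log k)$ per tree.

In each tree, the subtree spanned by the support of $b$ splits into $O(s)$ vertical paths on which $b(R)$ is constant. Elsewhere $b(R)=0$. These paths are found in time $O(s\log k)$. So in time $O(s\log^2k)$ we can compute one value $F_\sigma(b,\tau)$, or the number $v=\max_R|b(R)|\min(h_R,1/c_R)$.

By (3), $v\le N_\sigma(b)\le kJv$. Return the least value of $\tau+F_\sigma(b,\tau)$ over $\tau=2^iv$, $0\le i\le\lceil\log_2kJ\rceil$. One of these $\tau$ lies in $[N_\sigma(b),2N_\sigma(b)]$. There $F_\sigma(b,\tau)\le N_\sigma(b)$, because $F_\sigma$ is nonincreasing in $\tau$ and a minimizer over $\tau\ge0$ is at most $N_\sigma(b)$. ∎

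### B.4 Proof for Theorem 4.1

We construct $d^2$ types of demands and show that any one set can detect only boundedly many types efficiently. Fix $d\ge2$. Put $A=3d^2$, and let $L$ be the power of two in $[2A^3,4A^3)$.

**Step 1: the base network.** Take $L^d$ *columns*, each a complete $L$-ary tree of depth $d$. A column edge whose lower end has depth $i$ has function $\Psi_e(y)=c_iy$, where $c_i=L^{i-3d}$. In terms of flows, it has capacity $c_i$ and no cost.

Join corresponding leaves of consecutive columns by *horizontal* edges, with $\Psi_e=0$ on $[0,1]$ and $\Psi_e=\infty$ beyond. These edges form $L^d$ paths, called *rows*. A *cluster* of depth $i$ is the set of $L^{d-i}$ rows below a node of depth $i$. At each depth $i\ge1$, match the clusters into sibling pairs.

For $1\le j\le d$, split the columns into consecutive blocks $I$ of size $L^j$. Let $\psi_I$ equal $L^{-j}$ on the first half of $I$, $-L^{-j}$ on the second half, and $0$ elsewhere. A *wavelet of type $(i,j)$* is a vector on the leaves of the form
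$$
\omega=\psi_I\otimes\frac{\mathbf 1_C-\mathbf 1_{C'}}{L^{d-i}},
$$
where $|I|=L^j$ and $(C,C')$ is a matched pair of depth $i$. There are $L^{d+i-j}/2$ wavelets of this type, and $|\omega(S)|\le1$ for every set $S$. Put $s_{ij}=L^jc_i$.

Let $\mathcal Z$ consist of the following demands:

- (a) $s_{ij}\sum_\omega\varepsilon_\omega\omega$, where $\omega$ runs over one type $(i,j)$ and $\varepsilon$ is a row of a fixed Hadamard matrix of order $L^{d+i-j}/2$;
- (b) $Ls_{ij}\,\psi_I\otimes(\delta_w-\delta_{w'})$, where $|I|=L^j$ and the rows $w,w'$ lie in one cluster of depth $i$, with $1\le i<d$.

Each can be routed on column edges within their capacities. Indeed, (a) sends at most $c_i$ through edges of depth at least $i$, and (b) sends $c_{i+1}$ through edges of depth at least $i+1$. Also $|\mathcal Z|\le2d^2L^{3d}\le L^{3d+1}$.

**Step 2: an inequality for one set.** For a vertex set $S$, let $\theta(S)=\max_{z\in\mathcal Z}|z(S)|$. Let $B=B(S)$ be the number of horizontal edges cut by $S$. Call a wavelet of type $(i,j)$ *active* if $As_{ij}|\omega(S)|>\theta(S)$. We claim that
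$$
\sum_{i,j}\ \sum_{\omega\text{ active of type }(i,j)}L^{d-i}|\omega(S)|\le2B. \tag{11}
$$

Put $u_I(w)=\sum_x\psi_I(x)\mathbf 1_S(x,w)$. Then $|u_I(w)|\le1/2$, and $u_I(w)=0$ unless $S$ cuts row $w$ inside $I$. Three facts follow.

(i) Each type contributes at most $\sum_{I,w}|u_I(w)|\le B/2$ to (11).

(ii) Parseval's identity and (a) give $\theta(S)^2\ge s_{ij}^2\sum_\omega\omega(S)^2$ for each type. So $s_{ij}|\omega(S)|\le\theta(S)$ always, and each type has at most $A^2$ active wavelets.

(iii) If a wavelet of depth $i$ is active, then $L^{d-i}\le B$. To see this, note that one of its two clusters contains a row $w$ with $|u_I(w)|\ge|\omega(S)|/2>0$. If $u_I$ vanished on another row of that cluster, then (b) would give $\theta(S)\ge Ls_{ij}|\omega(S)|/2\ge As_{ij}|\omega(S)|$, contradicting activity. So $S$ cuts every row of the cluster.

Suppose some wavelet is active. Let $(i_0,j_0)$ be the lexicographically first type containing an active wavelet $\omega_0$. This type contributes at most $B/2$ by (i). By (ii) and (iii), the depths $i>i_0$ contribute at most
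$$
dA^2\sum_{i>i_0}L^{d-i}\le2dA^2B/L\le B.
$$
A wavelet $\omega$ of type $(i_0,j)$ with $j>j_0$ satisfies $s_{i_0j}|\omega(S)|\le\theta(S)<As_{i_0j_0}|\omega_0(S)|$. By (i), it contributes at most $AL^{j_0-j}B/2$. The active wavelets of these types therefore contribute at most $A^3B/L\le B/2$ in total. This proves (11).

**Step 3: the network and the hard demands.** Let $G$ consist of $T=L^{6d+1}$ copies of the base network, glued at the root of the first column. All vertices are terminals. Then $k=L^{\Theta(d)}$, so $d=\Omega(\log k/\log\log k)$.

For a type $(i,j)$, divide the copies into $n=L^{3d-i-2j}$ groups of equal size $Q=T/n\ge|\mathcal Z|$. Note that $ns_{ij}=L^{-j}$. Independently in each group $r$, choose a uniform copy, a uniform wavelet $\omega_r$ of type $(i,j)$ in that copy, and a uniform sign $\varepsilon_r$. Put
$$
b_{ij}=s_{ij}\sum_{r=1}^n\varepsilon_r\omega_r.
$$

We always have $\|b_{ij}\|_G\ge1/8$. To prove this, let $\chi_I$ have the sign of $\psi_I$, with absolute values $\frac12,\frac32,\dots,\frac32,\frac12$ on each half of $I$. It is $1$-Lipschitz and $\sum_x|\chi_I(x)|=L^{2j}/8$. In the copy containing $\omega_r$, let $f$ equal $\varepsilon_r\chi_I(x)$ on the subtree of column $x$ rooted at the node of $C$. Let $f=0$ elsewhere. The energy of $f$ and the pairing $\langle f,b_{ij}\rangle$ both equal $nc_iL^{2j}/8=1/8$.

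**Step 4: comparison with cheap demands.** Suppose $N\le\|\cdot\|_G$, and put $M(b)=\sum_S\Theta_S(|b(S)|)$. Then $N(b)\le1+M(b)$. By convexity and lower semicontinuity, $N(b)\le1$ implies $M(b)\le1$. The ends $u,v$ of a horizontal edge satisfy $\|\delta_u-\delta_v\|_G\le1$. Summing over horizontal edges gives
$$
\sum_S\Theta_S(1)B(S)\le TL^{2d}, \tag{12}
$$
where $B(S)$ now counts cut edges in all copies and $\infty\cdot0=0$.

Fix a type. Let each copy independently choose each $z\in\mathcal Z$ with probability $1/Q$, and $0$ with the remaining probability. Multiply the choices by independent uniform signs. Let $Z_r$ be their sum over group $r$, and let $Z=\sum_rZ_r$. This demand is routed within the column capacities, so $\|Z\|_G\le1$ and $M(Z)\le1$.

Fix $S$, and let $S_q$ be its part in copy $q$. Write $d^2b_{ij}(S)=\sum_r\zeta_r+\zeta'$. Here $\zeta'$ collects the terms whose wavelet is active for the corresponding $S_q$. The variable $\zeta_r$ is the term of group $r$ if it is inactive, and $0$ otherwise. The $\zeta_r$ are independent and symmetric, and $|\zeta_r|\le\theta(S_q)/3$ when copy $q$ is chosen.

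Fix a maximizer for each $\theta(S_q)$. Consider the event that copy $q$ draws its maximizer and no other copy of its group draws its own. These events are disjoint within a group, and each has probability at least $1/(3Q)$. Let $\Theta\ge0$ be finite and convex with $\Theta(0)=0$. Jensen's inequality over the signs gives
$$
\mathbb E\Theta(|Z_r(S)|)\ge\frac1{3Q}\sum_q\Theta(\theta(S_q))\ge\frac1Q\sum_q\Theta(\theta(S_q)/3)\ge\mathbb E\Theta(|\zeta_r|),
$$
where $q$ runs over group $r$.

For each real $u$, the function $t\mapsto\frac12[\Theta(|u+t|)+\Theta(|u-t|)]-\Theta(|u|)$ is even, convex and zero at $0$. We may therefore replace the independent summands one at a time, which gives
$$
\mathbb E\,\Theta_S\Big(\Big|\sum_r\zeta_r\Big|\Big)\le\mathbb E\,\Theta_S(|Z(S)|). \tag{13}
$$
If $\Theta_S$ takes the value $\infty$, approximate it from below by finite convex functions.

Next, $|\sum_r\zeta_r|+|\zeta'|\le d^2L^{-j}\le1/2$, and the slope of $\Theta_S$ on $[0,1/2]$ is at most $2\Theta_S(1)$. Hence
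$$
\Theta_S(d^2|b_{ij}(S)|)\le\Theta_S\Big(\Big|\sum_r\zeta_r\Big|\Big)+2\Theta_S(1)|\zeta'|. \tag{14}
$$
This remains true when $\Theta_S(1)=\infty$, since then (12) forces $B(S)=0$ and so $\zeta'=0$.

A given wavelet in a given copy is chosen with probability $2n/(TL^{d+i-j})$. Using $ns_{ij}=L^{-j}$ and applying (11) in each copy, we obtain
$$
\sum_{i,j}\mathbb E|\zeta'|\le\frac{2d^2}{TL^{2d}}\cdot2B(S).
$$
Sum (14) over all sets and types, and apply (12) and (13). The result is
$$
\sum_{i,j}\mathbb E\,M(d^2b_{ij})\le d^2+8d^2.
$$
So some realization $b$ has $M(d^2b)\le9$, and hence $N(d^2b)\le10$. Since $\|d^2b\|_G\ge d^2/8$, we get $\Gamma\ge d^2/80$.

**Step 5: one $N$-function.** Replace each horizontal edge by $1/c_1$ parallel edges of length $1$. Replace each column edge of depth $i$ by $c_i/c_1$ parallel edges of length $w$. Let $\Psi(t)=c_1(t-1)_++\epsilon t^2$, which is an $N$-function.

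For an increment $y$, the least value of $\int\Psi(|f'|)$ on such a bundle is $(y-1)_+$ or $c_i(y-w)_+$ respectively, plus a multiple of $\epsilon y^2$. Choose $w$ so that $w$ times the total column capacity is at most $1$, and then choose $\epsilon$ small. The vertex values allowed by $\|f'\|_{L_\Psi}\le1$ then form a set between $1/2$ and $2$ times the set of feasible critics of $G$.

Finally, multiply all lengths by $\lambda$ and replace $\Psi(t)$ by $\Psi(\lambda t)/\lambda$. This preserves $\|f'\|_{L_\Psi}$ and multiplies $\|f\|_{L_\Psi}$ by $\lambda$. For small $\lambda$, the Poincaré inequality on the fixed graph gives $\|f\|_{L_\Psi}\le\|f'\|_{L_\Psi}$ whenever $f(z_0)=0$. So $\mathcal{GS}_\Phi$ and $\|\cdot\|_G$ agree up to absolute constants. Parallel edges may be subdivided at nonterminal points if a simple graph is wanted. ∎

### B.5 Proof for Lemma A.1

Choose a uniformly random order of $K$ and an independent uniform $\beta\in[1,2)$. At scale $i\in\mathbb Z$, label $v$ by the first terminal within distance $\beta2^i$, or by $\bot$ if there is none. Let $\rho(u,v)=2^{i+3}$, where $i$ is the largest scale at which the labels differ. Let $\rho(u,v)=0$ if they never differ.

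This is a hierarchy. The label of a vertex changes at most $k$ times, so $\rho$ is computed in polynomial time. Two terminals with the same label at scale $i+1$ are within distance $2^{i+3}$. Hence $\rho\ge d$ on $K$.

Fix $u,v$, and rank the terminals by $a_z=\min(d(z,u),d(z,v))$. Suppose the labels differ at scale $i$, and let $z$ be the first terminal in the random order with $a_z\le\beta2^i$. Then $\beta2^i\in[a_z,a_z+d(u,v))$, and $z$ precedes all terminals of lower rank. For the terminal of rank $r$, the latter event has probability $1/r$ and is independent of $\beta$. Every interval $I\subset[0,\infty)$ satisfies $\sum_i2^i\,\mathbb P(\beta2^i\in I)=|I|$. Therefore $\mathbb E\rho(u,v)\le8H_k\,d(u,v)$. ∎

### B.6 Proof for Lemma A.2

For a terminal $s\ge2$, put $r_s=\min_{t<s}\rho(s,t)$. Let its parent $p(s)$ be the least terminal within distance $r_s$ of $s$. Then $p(s)<s$ and $\rho(s,p(s))=r_s$. Give this edge the set $S_s=\{v:\rho(s,v)<r_s\}$.

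If $p(s)\ne1$, the minimality of $p(s)$ gives $r_{p(s)}>r_s$. So every descendant of $s$ lies in $S_s$. Conversely, a terminal $t\in S_s\setminus\{s\}$ has $t>s$ and $r_t<r_s$, so $p(t)\in S_s$. By induction on $t$, it is a descendant of $s$.

If $u\in S_s$ and $v\notin S_s$, then $r_s\le\rho(u,v)$. The sets containing $u$ have distinct radii: if $s<t$, $r_s=r_t$ and $u\in S_s\cap S_t$, then $\rho(s,t)<r_t$, which is impossible. The radii are powers of two, so these sets contribute at most $2\rho(u,v)$. Exchanging $u$ and $v$ gives (5). ∎

### B.7 Proof for Lemma A.3

Assume $f(1)=0$. For each $j$ we have $f=\sum_{a\in T_j}z_a\mathbf 1_{S_a}$ on $K$, where $z_a$ is the increment of $f$ from parent to child. For $j=0$ put $z_a'=0$. For $j\ge1$ let $z_a'$ be $z_a$ truncated to $[-r_a,r_a]$. Put $z_a''=z_a-z_a'$.

We have $\lambda_a=0$ at level $0$, and $\lambda_a\le r_a$ at every level by (7). Hence
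$$
|z_a'|\le r_a,\qquad|z_a''|\le(\delta_a-\lambda_a)_+.
$$
At level $J$ we have $|z_a|\le\Delta_a\le d_J(a)\le r_a$, so $z_a''=0$.

Let $B_j=\sum_{a\in T_j}z_a'\mathbf 1_{S_a}$ and $A_j=\sum_{a\in T_j}z_a''\mathbf 1_{S_a}$. Then $A_j+B_j=f$, $B_0=0$ and $B_J=f$ on $K$. Therefore
$$
f=\sum_{j=1}^Jf_j,\qquad f_j=B_j-B_{j-1}=A_{j-1}-A_j.
$$

Expand $f_j$, which vanishes at the root, along $\hat T_j$. For an edge $R$ with ends $s,t$, the coefficient satisfies $|u_R|=|f_j(s)-f_j(t)|$. The first expression for $f_j$, together with (5), gives
$$
|u_R|\le4\rho_j(s,t)+4\rho_{j-1}(s,t)\le8r_R=h_R.
$$
The second expression gives $|u_R|\le\sum_{a\prec R}|z_a''|\le\eta_R(\delta)$. ∎

### B.8 Proof for Lemma A.4

First fix the hierarchies. For $R\in\hat T_j$, (7) and (5) give
$$
\sum_{a\prec R}\mathbb E\xi_a(Y)\le4(t_{j-1}+t_j)r_R=\tfrac32t_jh_R.
$$
Using (6), and then (5) for $\hat\rho_j$, we get
$$
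\begin{aligned}
\mathbb E[U_\sigma(X)+W_\sigma(Y)]
&\le\sum_{j=1}^J\sum_{R\in\hat T_j}h_R\sum_{e\in\partial R}\Big(\mathbb E(X_e-\kappa_e^j)_++\tfrac32t_j\kappa_e^j\Big)\\
&\le48\sum_{j=1}^J\sum_{e=uv}t_j\bar X_e^j\,\hat\rho_j(u,v).
\end{aligned}
$$
For an edge $e=uv$, Lemma A.1 gives $\mathbb E\hat\rho_j(u,v)\le8H_k(\bar Y_e^{j-1}+\bar Y_e^j)\le16H_k\bar Y_e^j$. So the full expectation is at most
$$
768H_k\sum_e\sum_{j=1}^Jt_j\bar X_e^j\bar Y_e^j. \tag{15}
$$
By the inequalities of Young and Jensen,
$$
t_j\bar X_e^j\bar Y_e^j\le t_j\Phi_e(\bar X_e^j)+t_j\Psi_e(\bar Y_e^j)\le\mathbb E\Phi_e(X_e)+\mathbb E\Psi_e(Y_e).
$$
By admissibility, the double sum in (15) is at most $4J$. This proves the first claim.

Now assume the growth condition. We use the standard proof of Hardy's inequality. Write $Y_e^{**}(t)=\int_0^1Y_e^*(st)\,ds$, and apply Jensen's inequality for the probability measure $s^{-1/q}ds/q'$ on $(0,1)$. Since $\Psi_e(s^{1/q}y)\le s\Psi_e(y)$, we obtain
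$$
\int_0^1\Psi_e\Big(\frac{Y_e^{**}(t)}{q'}\Big)dt\le\int_0^1\!\!\int_0^1s\,\Psi_e(Y_e^*(st))\,dt\,\frac{s^{-1/q}\,ds}{q'}\le\mathbb E\Psi_e(Y_e).
$$
The same bound holds for $\Phi_e$, $X_e$ and $p'$. By monotonicity and Young's inequality,
$$
\sum_{j=1}^Jt_j\bar X_e^j\bar Y_e^j\le2\int_0^1X_e^{**}Y_e^{**}\,dt\le2p'q'\big(\mathbb E\Phi_e(X_e)+\mathbb E\Psi_e(Y_e)\big).
$$
The double sum in (15) is thus at most $8p'q'$, which proves the second claim. ∎
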